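# Stepsize and Momentum Schedules Make the Distributed Accelerated Gradient Method Exact and Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed accelerated stochastic gradient (D-ASG) method for smooth strongly convex problems over a network with condition number $\kappa$ and spectral gap $\delta$. With constant parameters D-ASG converges to a biased point, and its multistage version removes the bias only at a polynomial rate. We show that the choice of stepsizes and momentum parameters alone removes this limitation, with no change to the iteration. An explicit schedule converges to the exact optimum in $O((\kappa+\sqrt{\kappa/\delta})\log(1/\varepsilon))$ iterations and is robust to gradient noise. For $\kappa\le1/\delta$ this is optimal among all decentralized first-order methods. A multistage schedule attains the optimal complexity $\sqrt{\kappa/\delta}$, up to logarithmic factors, for all $\kappa$ and $\delta$. Finally, we prove that no linear gossip method storing two vectors per node can converge exactly and robustly at a faster linear rate than gradient descent without momentum. Three vectors suffice for acceleration. For a fixed spectral gap, the best robust linear rate of D-ASG over all schedules has time constant $\kappa^{\log_{1+\sqrt2}2}\approx\kappa^{0.786}$, up to a factor $\log\kappa$.

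## 1. Introduction

In sensor networks, robot teams and decentralized training, data stay with the agents that collect them, and each agent communicates only with its neighbors. We consider $N$ such agents solving

$$\min_{x\in\mathbb R^d}\ \frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where $f_i$ is known only to agent $i$. Each $f_i$ belongs to the class $\mathcal S_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradients. We write $\kappa=L/\mu$ and $F(x_1,\dots,x_N)=\sum_if_i(x_i)$.

**Assumption 1.** The agents communicate through a symmetric, doubly stochastic matrix $W$. The eigenvalue $1$ is simple, and the other eigenvalues lie in $[0,\gamma]$ for a known $\gamma\in(0,1)$. We put $\delta=1-\gamma$.

**Assumption 2.** Agent $i$ observes $\nabla f_i$ plus noise. Given the past, the noises are independent across agents, have mean zero, and have second moment at most $\sigma^2$.

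Replacing $W$ by $(I+W)/2$ makes the eigenvalues nonnegative. The D-ASG iteration starts from $x^{(0)}=x^{(-1)}=0$ and reads

$$y^{(k)}=x^{(k)}+\beta_k\big(x^{(k)}-x^{(k-1)}\big),\qquad x^{(k+1)}=Wy^{(k)}-\alpha_k\tilde\nabla F\big(y^{(k)}\big).\tag{2}$$

Each node stores two vectors and sends one per iteration. A *schedule* is a real sequence $(\alpha_k,\beta_k)$, common to all nodes and fixed in advance.

For $\beta_k=0$, (2) is the distributed gradient method of Nedić and Ozdaglar (2009), which is biased under a constant stepsize (Yuan et al., 2016). Jakovetić et al. (2014) added momentum. Fallah et al. (2019) asked how the stepsize and momentum should be chosen to balance the convergence rate, the gradient noise and the network effect. They obtained an accelerated rate to the biased fixed point. Their multistage method, D-MASG, is exact, with a network term of order $\delta^{-2}k^{-4}$.

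Exact linear convergence has so far been obtained by changing the iteration. EXTRA (Shi et al., 2015), gradient tracking (Qu and Li, 2018), NIDS (Li et al., 2019) and exact diffusion (Yuan et al., 2019) add a correction variable. Scaman et al. (2017) proved that, for $\kappa$ above an absolute constant, decentralized black-box methods need $\Omega(\sqrt{\kappa/\delta}\log(1/\varepsilon))$ communication rounds in the worst case. Kovalev et al. (2020) attained this bound with momentum, a dual variable and an inner Chebyshev loop. Another route uses increasingly long inner consensus loops (Berahas et al., 2019; Li et al., 2020), which gives up linear convergence per round.

This paper asks how far the tuning of (2) itself can go. Table 1 summarizes the answer.

| Method | Additions to (2) | Communication rounds |
|---|---|---|
| D-MASG (Fallah et al., 2019) | none | $\sqrt\kappa\log\frac1\varepsilon+C\delta^{-1/2}\varepsilon^{-1/4}$ |
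| APM-C (Li et al., 2020) | accelerated inner consensus loop | $\sqrt{\kappa/\delta}\log^2\frac1\varepsilon$ |
| NIDS (Li et al., 2019) | correction variable | $(\kappa+1/\delta)\log\frac1\varepsilon$ |
| OPAPC (Kovalev et al., 2020) | dual variable, inner loop | $\sqrt{\kappa/\delta}\log\frac1\varepsilon$ |
| **Corollary 3** | none | $(\kappa+\sqrt{\kappa/\delta})\log\frac1\varepsilon$ |
| **Theorem 4** | none | $\sqrt{\kappa/\delta}\log^4\frac\kappa\varepsilon$ |
| **Theorem 6** | none | $\kappa^{0.786\ldots}\delta^{-1}\log\frac{2\kappa}\delta\log\frac1\varepsilon$ |

*Table 1: Orders of complexity without noise. In the first row, $C$ depends on the problem and the smallest eigenvalue of $W$ is bounded away from zero.*

**Contributions.** First, we show that three iterations of (2), with suitable momentum, reproduce one step of an exact primal-dual method. To our knowledge this gives the first linearly convergent exact schedule for (2). Second, we construct a multistage schedule that is optimal up to logarithmic factors for every $\kappa$ and $\delta$. Third, we prove a memory lower bound for linear gossip methods with arbitrary time-varying coefficients: robust exact convergence uses up one vector of memory. For fixed $\delta$, D-ASG attains the resulting limit for two vectors up to a logarithmic factor.

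**Other related work.** Sundararajan et al. (2019) and Van Scoy and Lessard (2022) describe the structure of exact methods with constant coefficients. Our lower bound needs neither constant nor bounded coefficients. It uses the Hankel-rank description of time-varying systems (Dewilde and van der Veen, 1998). The exponent $\log_{1+\sqrt2}2$ comes from the silver stepsizes of Altschuler and Parrilo (2025). Its optimality for gradient descent was proved by Jeong and Hong (2026), following near-optimal bounds of Liu and Ye (2026). Recent accelerated stochastic methods built on gossip subroutines include those of Sun and Yuan (2026) and Kluger et al. (2026).

**Notation.** We write $W$ also for $W\otimes I_d$. Let $\Pi$ be the orthogonal projection onto consensus vectors, and let $v^\perp=v-\Pi v$. Let $\Phi$ be the restriction of $F$ to the consensus subspace. Then $\Phi\in\mathcal S_{\mu,L}$ and $\nabla\Phi=\Pi\nabla F$. Its minimizer $x^*$ consists of $N$ copies of the solution of (1). We set

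$$R=\|x^*\|+\|\nabla F(x^*)\|/\sqrt{\mu L}.$$

Constants in $O(\cdot)$ are absolute.

## 2. D-ASG with a Momentum Schedule

### 2.1 Dynamical system representation

We group the iterations into *blocks* of three, with one gradient evaluation per block. Given block stepsizes $a_n>0$ and a number $\chi_0\ge0$, put $\chi_{n+1}=\chi_n+2/a_n$ and $t_n=a_n\chi_n$. Choose

$$\alpha_{3n}=a_n,\quad\alpha_{3n+1}=\alpha_{3n+2}=0,\qquad \beta_{3n+1}=-\frac{t_n}{t_n+1},\quad\beta_{3n+2}=-\frac1{t_n+2},\quad\beta_{3n+3}=t_n+1.\tag{3}$$

Let $y_n=y^{(3n)}$, $g_n=\tilde\nabla F(y_n)$ and $\omega_n=y^{(3n-1)}$, so that $x^{(3n)}=W\omega_n$. At the start of the algorithm, $\omega_0=0$.

**Lemma 1.** *Let $\pi_n=-\chi_n(I-W)\omega_n$. Under (3),*

$$z_n=Wy_n-a_n(g_n-\pi_n),\qquad y_{n+1}=W^2z_n,\qquad \pi_{n+1}=\pi_n-a_n^{-1}(I-W^2)z_n.\tag{4}$$

*Moreover,*

$$\chi_{n+1}\Pi\omega_{n+1}=\chi_n\Pi\omega_n+(2/a_n)\Pi y_{n+1}.\tag{5}$$

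Recursion (4) is a primal-dual method of the same type as NIDS and exact diffusion. Without noise it fixes $(x^*,\nabla F(x^*))$. The nodes never compute $\pi_n$: it is encoded in the disagreement between their past iterates.

### 2.2 Convergence rate and robustness to gradient noise

For $a_n=a$ and $\chi_0=0$, the momentum parameters in block $n$ are

$$-\frac{2n}{2n+1},\qquad-\frac1{2n+2},\qquad 2n+1.\tag{6}$$

They depend on neither the objective nor the network.

**Theorem 2.** *Run D-ASG with (3) and (6), where $0<a\le\bar a:=\min\{1/(4L),\sqrt{\delta/(\mu L)}\}$. Then for every $n\ge0$,*

$$\mathbb E\big\|y^{(3n)}-x^*\big\|^2\le5\Big(1-\frac{a\mu}{100}\Big)^nR^2+\frac{400\,a\sigma^2}{\mu}+\frac{1602\,\kappa a^2\sigma^2N}{\delta}.$$

The differences between the local objectives enter only through $R$, so their effect decays linearly. Fallah et al. (2019) measure robustness by $J_\infty$, the limiting variance divided by $\sigma^2N$. For the points $y^{(3n)}$, Theorem 2 gives $J_\infty=O(a/(\mu N)+\kappa a^2/\delta)$. The leading term shows linear speedup in $N$.

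**Corollary 3.** *If $\sigma=0$, $a=\bar a$ and $\varepsilon\le1/2$, then $\|y^{(3n)}-x^*\|^2\le\varepsilon R^2$ after $O((\kappa+\sqrt{\kappa/\delta})\log(1/\varepsilon))$ iterations.*

For $\kappa\le1/\delta$, this matches the lower bound of Scaman et al. (2017) up to a constant.

## 3. A Nearly Optimal Multistage Schedule

When $\kappa>1/\delta$, the method must also accelerate in $\kappa$. The dual variable uses only $\omega_n^\perp$, and (5) shows that $\Pi\omega_n$ hardly moves when $\chi_0$ is large. This average can therefore store the momentum of an outer accelerated method. Each stage has three phases, all consisting of iterations of (2).

1. **Settling.** Blocks with a very small stepsize bring $\pi_n$ close to $\nabla F(y_n)^\perp$.
2. **Ramp.** Blocks with geometrically growing stepsizes act like a proximal step of length at least $1/(\delta L)$.
3. **Extrapolation.** Iterations with $\alpha_k=0$ and $\beta_k=-1$ average both stored vectors. Two further momentum parameters perform the outer extrapolation.

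The parameters are specified in Appendix C.

**Theorem 4.** *Let $\sigma=0$ and $0<\varepsilon\le1/2$. There is a schedule, depending only on $\mu,L,\gamma,\varepsilon$, for which D-ASG satisfies $\|y^{(k)}-x^*\|^2\le\varepsilon R^2$ at a predetermined iteration*

$$k=O\big(\sqrt{\kappa/\delta}\,\log^4(\kappa/\varepsilon)\big).$$

## 4. The Best Linear Rate with Two Vectors

Theorem 4 is accelerated but does not give a linear rate. We now show that this reflects a limit shared by a much larger class of methods.

An **$m$-vector method** has a state $s_n\in(\mathbb R^{Nd})^m$ with $s_0=0$. It evaluates gradients at integer times $0\le\tau_0<\tau_1<\cdots$ and follows

$$y_n=c_n(W)s_n,\qquad s_{n+1}=A_n(W)s_n+b_n(W)\big(\nabla F(y_n)+e_n\big).$$

Here $e_n$ is a gradient error. The matrices $A_n,b_n,c_{n+1}$ have sizes $m\times m$, $m\times1$ and $1\times m$. Their entries are arbitrary real polynomials of degree at most $\tau_{n+1}-\tau_n$. They may depend on $\mu,L,\gamma$, but not otherwise on $F$ or $W$. Temporary storage between gradient evaluations is not counted. D-ASG with any schedule is a two-vector method, with $\tau_n$ listing the iterations at which $\alpha_k\ne0$.

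A method has **robust rate** $\rho\in(0,1)$ if, for every $W$ satisfying Assumption 1, there is a constant $C$ such that

$$\|y_n-x^*\|\le C\rho^{\tau_n}R+C\sum_{j<n}\rho^{\tau_n-\tau_j}\|e_j\|\tag{7}$$

for all $n$, all dimensions, all objectives and all errors. Thus the method is exact, and it forgets gradient errors as fast as it forgets the initial error. Its *time constant* is $1/\log(1/\rho)$.

Let $\rho_{\rm GD}(\kappa)$ be the best rate of centralized gradient descent with predetermined real stepsizes. That is, it is the infimum of those $\rho$ for which some stepsize sequence and some $C$ give $\|x_n-x_*\|\le C\rho^n\|x_0-x_*\|$ throughout $\mathcal S_{\mu,L}$, in every dimension.

**Theorem 5.** *Every two-vector method with robust rate $\rho$ satisfies $\rho\ge\rho_{\rm GD}(\kappa)$.*

Put $\vartheta=\log_{1+\sqrt2}2=0.786\ldots$. Jeong and Hong (2026) prove that gradient descent with any predetermined real stepsizes needs $\Omega(\kappa^\vartheta\log(1/\varepsilon))$ steps in the worst case. Hence $1/\log(1/\rho_{\rm GD})=\Omega(\kappa^\vartheta)$ for large $\kappa$. We use their result only for this conversion.

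**Theorem 6.** *D-ASG has a schedule with a robust rate whose time constant is $O(\kappa^\vartheta\delta^{-1}\log(2\kappa/\delta))$.*

**Corollary 7.** *Let $T^*$ be the infimum of the time constants of robust rates over all D-ASG schedules, and let $\kappa$ exceed an absolute constant.*

1. *If $\kappa\le1/\delta$, then $T^*=\Theta(\sqrt{\kappa/\delta})$.*
2. *For each fixed $\delta$, we have $c\kappa^\vartheta\le T^*\le C_\delta\kappa^\vartheta\log\kappa$, with an absolute $c>0$.*

One more vector removes the obstruction, by a standard combination of tracking and Nesterov's method.

**Proposition 8.** *For $\kappa\ge4$, some three-vector method has a robust rate with time constant $O(\sqrt{\kappa/\delta}\log\kappa)$.*

## 5. Conclusion

The bias of D-ASG can be removed by its parameters alone. Suitable schedules make the unchanged iteration optimal on poorly connected networks and nearly optimal in general. For robust linear convergence, exactness and $\sqrt\kappa$ acceleration together require three vectors.

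The results have limits. The schedules use negative momentum and momentum much larger than one, and the guarantees concern the points at which gradients are evaluated. We have not analyzed rounding errors or run experiments. Theorem 4 assumes exact gradients. The joint dependence of $T^*$ on $\kappa$ and $\delta$ remains open for $1/\kappa\ll\delta\ll1$.

## Appendix A. Intermediate Results

Let $B=I-W^2$, with pseudoinverse $B^\dagger$. Dual variables always satisfy $\Pi p=0$. For these, put $\|p\|_\dagger^2=\langle p,B^\dagger p\rangle$, so that

$$\delta\|p\|_\dagger^2\le(1-\gamma^2)\|p\|_\dagger^2\le\|p\|^2\le\|p\|_\dagger^2.$$

Advance two states $(y,\pi)$ and $(y',\pi')$ by (4), with stepsize $a$ and gradient vectors $g$ and $g'$. Put $u=y-y'$, $p=a(\pi-\pi')$ and $q=a(g-g')$. The difference follows the linear map

$$v=Wu-q,\qquad u^+=W^2(v+p),\qquad p^+=W^2p-Bv.\tag{8}$$

Also, for a consensus vector $x$, one noiseless block maps

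$$\big(x,\nabla F(x)^\perp\big)\ \mapsto\ \big(x-a\nabla\Phi(x),\nabla F(x)^\perp\big).\tag{9}$$

**Lemma 9.** *Let $E=\|u\|^2+\|p\|_\dagger^2$ and $G=\|p\|_\dagger^2-\langle u,B^\dagger p\rangle$. Under (8):*

1. $E^+\le\|u\|^2+(1-\delta)\|p\|_\dagger^2-2\langle u,q\rangle+2\|q\|^2$.
2. *If $q=0$ and $\Pi u=0$, then $E^+\le\gamma^2E$. If $(u,p)=0$, then $E^+\le\|q\|^2$.*
3. $G^+-G\le-\frac12\|p\|_\dagger^2+5\|u\|^2+3\|q\|^2/\delta$.

*Proof.* Put $z=v+p$, so that $p^+=p-Bz$ and $\|u^+\|\le\|Wz\|$. Expanding gives

$$E^+\le\|p^+\|_\dagger^2+\|Wz\|^2=\|p\|_\dagger^2-\|p\|^2+\|v\|^2.$$

This proves 2. For 1, use $W^2+(I-W)^2\preceq I$ and

$$\|Wu-q\|^2\le\|Wu\|^2+\|(I-W)u\|^2-2\langle u,q\rangle+2\|q\|^2.$$

For 3, note that $u^+=v+p^+$, so $G^+=-\langle v,B^\dagger p^+\rangle$. Therefore

$$G^+-G=-\|p\|_\dagger^2+\|v^\perp\|^2+\langle u,B^\dagger(I-W^3)p\rangle+\langle q,B^\dagger W^2p\rangle.$$

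Since $(1-\lambda^3)/(1-\lambda^2)\le3/2$ on $[0,1)$, the last two terms are at most

$$\big(\tfrac32\|u\|+\delta^{-1/2}\|q\|\big)\|p\|_\dagger\le\tfrac12\|p\|_\dagger^2+\tfrac94\|u\|^2+\|q\|^2/\delta.$$

Finally, $\|v\|^2\le2\|u\|^2+2\|q\|^2$. ∎

Write $\|(y,\pi)\|_*=\|y\|+\|\pi\|/L$ and $\Delta(y,\pi)=\|(y-x^*,\pi-\nabla F(x^*))\|_*$.

**Lemma 10 (settling).** *Let $\eta\in(0,1)$ and $s=c(\eta\delta^2)^2$, for a small absolute $c>0$. Run $M=\lceil4\delta^{-1}\log(1/s)\rceil$ noiseless blocks with stepsize $a=s/L$. With $x=\Pi y_0$ and $\Delta=\Delta(y_0,\pi_0)$,*

$$\big\|\big(y_M-x,\ \pi_M-\nabla F(x)^\perp\big)\big\|_*\le\eta\Delta,$$

*and $\|y_n-x\|\le3\Delta$ throughout.*

*Proof.* Use (8) with $y'=x$ and $\pi'=g'=\nabla F(x)^\perp$. This reference state does not move. Let $m_n=\|\Pi u_n\|$ and $r_n=E(u_n^\perp,p_n)^{1/2}$, so $m_0=0$ and $r_0\le2\Delta$. We have $\|q_n^\perp\|\le s\|u_n\|$ and $\|\Pi q_n\|\le s(\|u_n\|+\Delta)$. Lemma 9(2) gives

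$$r_{n+1}\le\gamma r_n+s(r_n+m_n),\qquad m_{n+1}\le m_n+s(m_n+r_n+\Delta).$$

For small $c$ we have $s\le\delta/2$ and $sM\le1/4$. By induction, $r_n\le2\Delta$ and $m_n\le4sn\Delta\le\Delta$ for $n\le M$. Hence

$$r_M\le2(1-\delta/2)^M\Delta+8s^2M\Delta/\delta\le10s^2M\Delta/\delta.$$

The norm in the statement is at most $m_M+r_M+r_M/s\le24sM\Delta/\delta$. This is at most $\eta\Delta$ for small $c$. ∎

## Appendix B. Proofs of Main Results in Section 2

### B.1 Proof of Lemma 1

Write $t=t_n$ and $v=x^{(3n+1)}=Wy_n-a_ng_n$. Substituting (3) into (2) gives, in turn,

$$(t+1)x^{(3n+2)}=Wv+tW^2\omega_n,$$

$$(t+2)\omega_{n+1}=(t+1)x^{(3n+2)}+v=(I+W)v+tW^2\omega_n,$$

$$y_{n+1}=(t+2)W\omega_{n+1}-(t+1)x^{(3n+2)}=W^2\big(v-t(I-W)\omega_n\big).$$

The last bracket is $z_n$. The middle identity then reads $(t+2)\omega_{n+1}=t\omega_n+(I+W)z_n$, or

$$\chi_{n+1}\omega_{n+1}=\chi_n\omega_n+a_n^{-1}(I+W)z_n.$$

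Applying $-(I-W)$ completes (4), and applying $\Pi$ gives (5). ∎

### B.2 Proof of Theorem 2

We use a Lyapunov function with a cross term, as in Qu and Li (2019). Let $\epsilon=a\mu/40$ and $V=E+\epsilon G$. We have $|\langle u,B^\dagger p\rangle|\le E/(2\sqrt\delta)$, $\epsilon\le\sqrt\delta/40$ and $\epsilon\le1/160$. Hence $E/2\le V\le5E/4$. By Lemma 9,

$$V^+\le V-2\langle u,q\rangle+(2+3\epsilon/\delta)\|q\|^2+5\epsilon\|u\|^2-\tfrac\epsilon2\|p\|_\dagger^2.$$

Suppose $q=a(\nabla F(x^*+u+\zeta)-\nabla F(x^*))$ for some vector $\zeta$, and put $D=\langle u+\zeta,q\rangle$. Cocoercivity gives $\|q\|^2\le aLD$. Since $a\le\bar a$,

$$(2+3\epsilon/\delta)\|q\|^2\le0.6D,\qquad2\langle\zeta,q\rangle\le0.4D+2.5aL\|\zeta\|^2.$$

Strong convexity gives $D\ge a\mu(\frac12\|u\|^2-\|\zeta\|^2)$. Combining these bounds,

$$V^+\le V-\tfrac\epsilon2E+4aL\|\zeta\|^2\le\big(1-\tfrac{a\mu}{100}\big)V+4aL\|\zeta\|^2.\tag{10}$$

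Now write $g_n=\nabla F(y_n)+w_n$. Let $(\zeta_n,p_n')$ solve (8) from zero with inputs $aw_n^\perp$. The noise is conditionally centered, so Lemma 9(2) gives $\mathbb EE_{n+1}\le\gamma^2\mathbb EE_n+a^2\sigma^2N$ for this sequence. Thus $\mathbb E\|\zeta_n\|^2\le a^2\sigma^2N/\delta$.

The remainder

$$u_n=y_n-x^*-\zeta_n,\qquad p_n=a(\pi_n-\nabla F(x^*))-p_n'$$

follows (8) with the input $q$ above plus $a\Pi w_n$. The added input is conditionally centered and changes the next state by $(-a\Pi w_n,0)$. Since $\mathbb E\|\Pi w_n\|^2\le\sigma^2$, (10) yields

$$\mathbb EV_{n+1}\le\big(1-\tfrac{a\mu}{100}\big)\mathbb EV_n+a^2\sigma^2+4a^3L\sigma^2N/\delta.$$

Iterate this bound, and use $V_0\le5R^2/4$ and $\|y_n-x^*\|^2\le4V_n+2\|\zeta_n\|^2$. This proves the theorem, and Corollary 3 follows. ∎

## Appendix C. Proofs of Main Results in Section 3

By Corollary 3 we may assume $\kappa\ge\max\{2,1/\delta\}$. The outer loop is an accelerated proximal method with relative errors, in the spirit of Monteiro and Svaiter (2013). Li and Lin (2020) used such an outer loop around EXTRA. Here there is no room to store a proximal center, so the ramp replaces the proximal subproblem.

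### C.1 The ramp

Let $\theta=c\delta/\log^2(2/\delta)$ for a small absolute $c>0$; in particular $\theta\le\delta/4$. Set

$$a_0=\frac1{4L},\qquad S_n=\sum_{j<n}a_j,\qquad a_n=\theta S_n\quad(n\ge1).$$

Let $m$ be the first index with $a_m>1/(4L)$. The ramp uses $a_0,\dots,a_{m-1}$. Its total length $S=S_m$ satisfies $1/(\delta L)\le S\le1/(\theta L)$, and $\Lambda:=1+m\theta=O(\log(1/\theta))$.

**Lemma 11.** *Run the ramp from $(x,\nabla F(x)^\perp)$, where $x$ is a consensus vector, and put $D=x-\Pi y_m$. There is a consensus vector $\hat x$ with $\|\hat x-(x-D)\|\le\|D\|/100$ such that, for every consensus vector $w$,*

$$S\big(\Phi(\hat x)-\Phi(w)\big)\le\langle D,\hat x-w\rangle+0.6\|D\|^2.\tag{11}$$

*Proof.* **Centralized trajectory.** Let $\hat y_0=x$ and $\hat y_{n+1}=\hat y_n-a_n\hat g_n$, where $\hat g_n=\nabla\Phi(\hat y_n)$. Put $\hat x=\hat y_m$ and $\hat D=x-\hat x$. With sums over $0\le n<m$, define

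$$\Gamma^2=\sum a_nS_{n+1}\|\hat g_n\|^2,\quad X=\sum a_n(\Phi(\hat y_n)-\Phi(\hat x)),\quad Y=\sum a_n\langle\hat g_n,\hat y_n-\hat x\rangle.$$

Each step decreases $\Phi$ by at least $\frac78a_n\|\hat g_n\|^2$. Together with convexity and telescoping, this gives

$$\tfrac78\Gamma^2\le X\le Y=\tfrac12\|\hat D\|^2+\tfrac12\sum a_n^2\|\hat g_n\|^2\le\tfrac12\|\hat D\|^2+\tfrac12\Gamma^2.$$

Hence $\Gamma^2\le\frac43\|\hat D\|^2$ and $Y-X\le\frac12\|\hat D\|^2$. By Cauchy–Schwarz, $\sum a_n\|\hat g_n\|\le\sqrt\Lambda\,\Gamma$.

Let $J_n=\|\nabla F(\hat y_{n+1})-\nabla F(\hat y_n)\|$ and $I_n=\langle\hat g_n-\hat g_{n+1},\hat g_n\rangle$. Cocoercivity of $\nabla F$ gives $J_n^2\le I_n/4$. Also $\|\hat g_n\|^2-\|\hat g_{n+1}\|^2\ge2I_n-J_n^2\ge I_n$. Put $\Sigma=\delta^{-1/2}\sum a_{n+1}J_n$. Cauchy–Schwarz and summation by parts give

$$\Sigma^2\le\frac{m\theta^2}{4\delta}\sum S_{n+1}^2\big(\|\hat g_n\|^2-\|\hat g_{n+1}\|^2\big)\le\frac{\Lambda\theta}{2\delta}\Gamma^2.$$

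For small $c$ it follows that $\sqrt\Lambda\,\Sigma\le\|\hat D\|/200$.

**Tracking.** Put

$$u_n=y_n-\hat y_n,\quad p_n=a_n(\pi_n-\nabla F(\hat y_n)^\perp),\quad q_n=a_n(g_n-\nabla F(\hat y_n)),$$

and $\tilde E_n=\|u_n\|^2+(1-\delta)\|p_n\|_\dagger^2$. Cocoercivity gives $2\|q_n\|^2\le\langle u_n,q_n\rangle$. Also $(1-\delta)(a_{n+1}/a_n)^2\le1$. Thus (9) and Lemma 9(1) give

$$\sqrt{\tilde E_{n+1}}\le\sqrt{\tilde E_n-\langle u_n,q_n\rangle}+\delta^{-1/2}a_{n+1}J_n.\tag{12}$$

Since $\tilde E_0=0$, we get $\|u_n\|\le\Sigma$. Squaring (12) and summing gives $\sum\langle u_n,q_n\rangle\le\Sigma^2$.

**The inequality.** Convexity of $F$ at $y_n$ and at $\hat y_n$ gives

$$a_n(\Phi(\hat y_n)-\Phi(w))\le\langle a_n\Pi g_n,\hat y_n-w\rangle+\langle u_n,q_n\rangle.$$

We have $\sum a_n\Pi g_n=D$ and $a_n\Pi g_n=a_n\hat g_n+\Pi(u_n-u_{n+1})$. Summing, and then summing by parts,

$$S(\Phi(\hat x)-\Phi(w))\le\langle D,\hat x-w\rangle+(Y-X)-\sum\langle u_{n+1},a_n\hat g_n\rangle+\Sigma^2.$$

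The last three terms total at most $\frac12\|\hat D\|^2+\Sigma\sqrt\Lambda\,\Gamma+\Sigma^2\le0.51\|\hat D\|^2$. Finally, $\|D-\hat D\|\le\Sigma\le\|\hat D\|/200$, which gives both claims. ∎

The argument for (12) also shows that $\tilde E$, applied to the difference of any two runs of the ramp, is nonincreasing.

### C.2 Proof of Theorem 4

**An ideal stage.** Let $\nu=1/(10\sqrt{\kappa\delta})$, so that $\nu\le0.1$ and $\nu^2\le\mu S$. An ideal stage takes consensus vectors $x=s+v$ and $r=s-v$. It runs the ramp from $x$ as in Lemma 11 and sets

$$s^+=x-D,\qquad v^+=\tfrac{1-\nu}2(s^+-r)=(1-\nu)(v-D/2).\tag{13}$$

For the analysis, keep a point $\hat s$, initially zero, and let $\hat s^+$ be the point $\hat x$ of Lemma 11. Put

$$e=\hat s-s,\qquad\phi=S(\Phi(\hat s)-\Phi(x^*)),\qquad Z=v+\nu(s-x^*).$$

Apply (11) with $w=(1-\tau)\hat s+\tau x^*$ for $\tau\in\{0,\nu\}$. Using $\|e^+\|\le\|D\|/100$ and $\|D\|\|e\|\le0.05\|D\|^2+5\|e\|^2$, we get

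$$\phi^+-(1-\tau)\phi\le\langle D,v+\tau(s-x^*)\rangle-0.34\|D\|^2+5\|e\|^2.$$

By (13), $Z^+=Z-\frac{1+\nu}2D$. Define

$$U=2\phi+\frac{\|v\|^2}{(1-\nu)^2}+\frac{\|Z\|^2}{1+\nu}+20\|e\|^2.$$

Add the two inequalities and expand $\|v^+\|^2$ and $\|Z^+\|^2$. The inner products cancel, and the coefficient of $\|D\|^2$ is at most $-0.68+0.525+0.002<0$. Hence

$$U^+\le U-\nu\big(\phi+\|v\|^2+\|e\|^2\big).$$

Strong convexity gives $\nu^2\|\hat s-x^*\|^2\le2\phi$, so $U=O(\phi+\|v\|^2+\|e\|^2)$. Therefore $\sqrt{U^+}\le(1-c'\nu)\sqrt U$ for an absolute $c'>0$. For fixed $\hat s$, the function $\sqrt U$ is $O(1)$-Lipschitz in $(x,r)$. Initially, $\sqrt{U_0}\le\kappa^{O(1)}R$.

**Realization by (2).** Fix a small $\eta>0$. At the start of a stage, put $x=\Pi y_0$ and $r=\Pi\omega_0$. Assume inductively that

$$\sqrt U\le\sqrt{U_0}+R,\qquad\|(y_0^\perp,\pi_0)\|_*\le\eta R.\tag{14}$$

Then $x$ and $r$ lie within $\kappa^{O(1)}R$ of $x^*$.

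Use (3) for the $M$ blocks of Lemma 10, with stepsize $a$, followed by the $m$ blocks of the ramp. For small $\eta$, $a$ is the smallest stepsize of the stage. Take $\chi_0=(M+m)/(a\eta)$, and let $n=M+m$.

By Lemma 10 and the remark after Lemma 11, $\Pi y_n$ is within $\kappa^{O(1)}\eta R$ of $x-D$. The same bounds show that all the $y_j$ of the stage, and $\pi_n/L$, have norm at most $\kappa^{O(1)}R$. By (5), $\Pi\omega_n$ is a convex combination of $r$ and the $\Pi y_j$, with weight at least $1-2\eta$ on $r$. So it is within $\kappa^{O(1)}\eta R$ of $r$. Also $\|\omega_n^\perp\|\le\|\pi_n\|/(L\delta)$.

Let $\ell(\tau)=(1-\tau)W\omega_n+\tau y_n$ and $t=t_{n-1}$. The two stored vectors are now $\ell(0)$ and $\ell(-1/(t+1))$. Put $\tau_\pm=1\pm(1-\nu)/2$ and continue as follows.

1. Make $2j$ iterations with $\alpha=0$ and $\beta=-1$. They multiply both stored vectors by $W^j$.
2. Make one iteration with $\alpha=0$ and $\beta=\tau_-(t+1)$. Its extrapolated point is $\omega_0'=W^j\ell(\tau_-)$.
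3. Start the next stage with $\beta=\tau_+/\tau_--1$. Its first point $y_0'$ satisfies $\Pi y_0'=\Pi\ell(\tau_+)$.

The new averages agree with $s^+\pm v^+$ from (13) up to $\kappa^{O(1)}\eta R$. Since $\chi_0/L=(\kappa/\eta)^{O(1)}$, taking $j=O(\delta^{-1}\log(\kappa/\eta))$ restores the second part of (14). We obtain

$$\sqrt{U^+}\le(1-c'\nu)\sqrt U+\kappa^{O(1)}\eta R.$$

Choose $\eta=\varepsilon\kappa^{-C}$ for a large absolute $C$. The first part of (14) is then preserved. After $O(\nu^{-1}\log(\kappa/\varepsilon))$ stages,

$$\|y_0-x^*\|\le O(\sqrt U/\nu)+\eta R\le\sqrt\varepsilon R.$$

Each stage takes $O(\delta^{-1}\log^3(\kappa/\varepsilon))$ iterations, which gives the stated total. ∎

## Appendix D. Proofs of Main Results in Section 4

### D.1 Proof of Theorem 5

**Input-output form.** Put $v_j=\nabla F(y_j)+e_j-\mu y_j$ and $\hat A_j=A_j+\mu b_jc_j$. Then

$$y_k=\sum_{j<k}T_{kj}(W)v_j,\qquad T_{kj}=c_k\hat A_{k-1}\cdots\hat A_{j+1}b_j.$$

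For every $n$ and real $\lambda$, the matrix $(T_{kj}(\lambda))_{k\ge n>j}$ factors through the state at step $n$. Its rank is therefore at most two.

For $\lambda\in[0,\gamma]$, consider the two-node network

$$W=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad f_i(x)=\tfrac\mu2x^2+\xi_ix.$$

Apply (7) with $\xi=0$ and a single error along an eigenvector of $W$. This gives

$$|T_{kj}(\lambda)|\le C_\lambda\rho^{\tau_k-\tau_j},\qquad\lambda\in[0,\gamma]\cup\{1\}.\tag{15}$$

Next apply (7) without errors, with $\xi=(1,-1)$ and with $\xi=(1,1)$. As $k\to\infty$,

$$\sum_{j<k}T_{kj}(\lambda)\to0\quad(0\le\lambda\le\gamma),\qquad\sum_{j<k}T_{kj}(1)\to-\frac1\mu.\tag{16}$$

**A limiting method.** By (15), the last sum has absolute value at most $C_1\rho^{\tau_k-\tau_{k-1}}/(1-\rho)$. Hence the gaps $\tau_k-\tau_{k-1}$ are bounded by some $q$, and $\deg T_{kj}\le2q(k-j)$. For each fixed $k-j$, (15) and polynomial interpolation then bound the coefficients of $T_{kj}$.

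A diagonal argument gives $n_i\to\infty$ such that $T_{k+n_i,j+n_i}$ converges to a polynomial $\bar T_{kj}$ for all integers $j<k$. The limit satisfies $|\bar T_{kj}(\lambda)|\le C_\lambda\rho^{k-j}$. By dominated convergence, (16) becomes

$$\sum_{j<k}\bar T_{kj}(\lambda)=0\quad(0\le\lambda\le\gamma),\qquad\sum_{j<k}\bar T_{kj}(1)=-\frac1\mu\tag{17}$$

for every integer $k$. Each matrix $H_n(\lambda)=(\bar T_{kj}(\lambda))_{k\ge n>j}$ still has rank at most two.

**Exactness uses up one vector.** Append to $H_n(\lambda)$ the column

$$p_n(\lambda)=\Big(\sum_{n\le j<k}\bar T_{kj}(\lambda)\Big)_{k\ge n},$$

whose entries are polynomials. A finite-dimensional space of sequences is closed under entrywise limits. So for $\lambda\in[0,\gamma]$, (17) places $p_n(\lambda)$ in the column space of $H_n(\lambda)$. Every $3\times3$ minor of the enlarged matrix is thus a polynomial vanishing on $[0,\gamma]$. It also vanishes at $\lambda=1$.

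At $\lambda=1$, the enlarged column space therefore has dimension at most two. By (17) it contains the constant sequence. Every column of $H_n(1)$ tends to zero, so the constant sequence lies outside the column space of $H_n(1)$. Hence $\operatorname{rank}H_n(1)\le1$.

**The limit is gradient descent.** The first row of $H_n(1)$ is nonzero by (17). So $\bar T_{n+1,j}(1)=r_n\bar T_{nj}(1)$ for all $j<n$ and some real $r_n$. Put $h_n=-\bar T_{n+1,n}(1)$. Comparing the row sums in (17) gives $r_n=1-\mu h_n$. On consensus inputs, the limiting method therefore satisfies

$$y_{n+1}=r_ny_n-h_nv_n=y_n-h_n\big(\nabla F(y_n)+e_n\big).$$

Some $h_n$ is nonzero, since otherwise all $\bar T_{kj}(1)$ would vanish. Fix such an $n$.

Give both nodes the same function $f\in\mathcal S_{\mu,L}$, with minimizer zero, so that $R=0$. Introduce a single error $e$ at both nodes at step $n+n_i$. As $i\to\infty$, any finite part of the subsequent trajectory converges to gradient descent on $f$. That run starts at $-h_ne$ and uses stepsizes $h_{n+1},h_{n+2},\dots$. By (7), its iterates satisfy $\|y_k\|\le C\rho^{k-n}\|e\|$. Since $f$ and $e$ are arbitrary, $\rho\ge\rho_{\rm GD}(\kappa)$. ∎

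### D.2 Proof of Theorem 6

Let $\varphi=1+\sqrt2$. Define stepsize lists by $\mathbf h_0=(1/L)$ and $\mathbf h_{l+1}=(\mathbf h_l,\varphi^{l-1}/L,\mathbf h_l)$. The list $\mathbf h_l$ has $2^{l+1}-1$ entries and sum $\varphi^l/L$. This is a variant of the silver schedule. The induction below follows the composition arguments of Altschuler and Parrilo (2025), Zhang and Jiang (2024) and Grimmer et al. (2024). We include it because we need to allow errors. Put

$$Q_S(x,y;w)=S(\Phi(y)-\Phi(w))+\tfrac{S^2}2\|\nabla\Phi(y)\|^2+\tfrac12\|y-w\|^2-\tfrac12\|x-w\|^2.$$

**Lemma 12.** *There is an absolute $K\ge1$ with the following property. Suppose $\|x_{i+1}-x_i+h_i\nabla\Phi(x_i)\|\le\eta r$ along $\mathbf h_l$, where $\eta\le1$ and all iterates $x_0,\dots,x_n$ lie within $r$ of $x^*$. Let $S=\varphi^l/L$. Then, for all $i$ and all $w$ within $r$ of $x^*$,*

$$Q_S(x_0,x_n;w)\le K^{l+1}\eta r^2,\qquad\tfrac12\|x_i-x^*\|^2\le\tfrac12\|x_0-x^*\|^2+K^{l+1}\eta r^2.$$

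*Proof.* For an exact step $y=x-\nabla\Phi(x)/L$, smoothness and convexity give

$$\Phi(y)\le\Phi(x)-\tfrac1{2L}\big(\|\nabla\Phi(x)\|^2+\|\nabla\Phi(y)\|^2\big).$$

Adding $\Phi(x)-\Phi(w)\le\langle\nabla\Phi(x),x-w\rangle$ yields $Q_{1/L}(x,y;w)\le0$. Moving $y$ by $\eta r$ changes this quantity by $O(\eta r^2)$. Taking $w=x^*$ gives the second claim, so the case $l=0$ holds.

For the induction step, let the first copy of $\mathbf h_l$ take $x$ to $y$, and let the second end at $z$. Put $g=\nabla\Phi(y)$, $h=S/\varphi$ and $y'=y-hg$. Expanding, with $\varphi^2=2\varphi+1$, gives the identity

$$\begin{aligned}Q_{\varphi S}(x,z;w)={}&Q_S(x,y;w)+Q_S(y',z;w)+\varphi Q_S(y',z;y)+\varphi Q_S(y',z;z)\\&+h\big[\Phi(y)-\Phi(w)+\langle g,w-y\rangle\big]+\varphi h\big[\Phi(y)-\Phi(z)+\langle g,z-y\rangle\big].\end{aligned}$$

Both brackets are nonpositive. The second copy actually starts within $\eta r$ of $y'$, and $y'$ enters only through squared distances. The error bound is therefore multiplied by $2+2\varphi$ and increased by $O(\eta r^2)$.

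For the second claim, $h\le S$ gives

$$\tfrac12\|y'-x^*\|^2\le\tfrac12\|x-x^*\|^2+Q_S(x,y;x^*).$$

Now apply the induction hypothesis to each copy. ∎

Let $l$ be the least integer with $\varphi^l\ge100\kappa$, and put $\eta=10^{-4}K^{-l-1}$. An *epoch* runs through the list $(\mathbf h_l,1/L)$. For each entry $h$, it settles as in Lemma 10 and then runs one block with stepsize $h$. The schedule repeats epochs, with momentum given by (3) and $\chi_0=0$.

Each entry satisfies $1/\varphi\le hL\le100\kappa$, so its block is $O(\kappa)$-Lipschitz in $\|\cdot\|_*$. We settle to accuracy $\eta/(C\kappa)$, for a large absolute $C$. By (9), processing one entry takes $(y,\pi)$ to within $\eta\Delta(y,\pi)$ of

$$\big(x-h\nabla\Phi(x),\ \nabla F(x)^\perp\big),\qquad x=\Pi y.$$

Let $x_i$ and $\Delta_i$ be the values of $\Pi y$ and $\Delta$ after $i$ entries. Let $n=2^{l+1}-1$ and $r=\max_{i\le n}\Delta_i$. Then Lemma 12 applies, and

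$$\Delta_{i+1}\le\|x_{i+1}-x^*\|+\|x_i-x^*\|+\eta r.$$

The second bound in Lemma 12 gives $\|x_i-x^*\|\le\Delta_0+r/50$, so $r\le3\Delta_0$. The first bound, with $w=x^*$ and strong convexity, gives

$$101\|x_n-x^*\|^2\le\Delta_0^2+2\cdot10^{-4}r^2.$$

Thus $\|x_n-x^*\|\le\Delta_0/10$. An exact step of length $1/L$ does not increase the distance to $x^*$. Hence $\Delta_{n+1}\le\Delta_0/5+2\eta r\le\Delta_0/2$.

An epoch has $T=O(\kappa^\vartheta\delta^{-1}\log(2\kappa/\delta))$ iterations. Recursion (4) is periodic and globally Lipschitz in the state and the errors. So, with errors, an epoch gives $\Delta^+\le\Delta/2+C'\sum\|e_j\|$. Within the epoch, the error is at most $C'(\Delta+\sum\|e_j\|)$, where the sum runs over the errors so far. The constant $C'$ depends only on $\mu,L,\gamma$. This proves (7) with $\rho=2^{-1/T}$. ∎

### D.3 Proof of Corollary 7

For the schedule of Corollary 3, (10) with $\zeta=0$ and Lemma 9(2) give

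$$\sqrt{V_{n+1}}\le\sqrt{1-\bar a\mu/100}\,\sqrt{V_n}+2\bar a\|e_n\|.$$

So this schedule has a robust rate with time constant $O(\kappa+\sqrt{\kappa/\delta})$. Part 1 follows from this and the lower bound of Scaman et al. (2017). Part 2 follows from Theorems 5 and 6 and the bound of Jeong and Hong (2026). ∎

### D.4 Proof of Proposition 8

Let $P$ be a scaled Chebyshev polynomial in $W$ with $P\Pi=\Pi$ and $\|P-\Pi\|\le\eta$. Its degree is $O(\delta^{-1/2}\log(1/\eta))$. With $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, update the state $(x,x^-,\pi)$ to $(x^+,x,\pi^+)$ by

$$y=P\big((1+\beta)x-\beta x^-\big),\qquad x^+=P\big(y-(g-\pi)/L\big),\qquad\pi^+=\pi+(I-P)(g-\pi),$$

where $g=\nabla F(y)+e$. The relation $\Pi\pi=0$ is preserved.

First take $P=\Pi$ and $e=0$. Then the averages follow the method of Nesterov (2004), whose Lyapunov function

$$\mathcal V=\Phi(\Pi x)-\Phi(x^*)+\tfrac\mu2\big\|\Pi x+(\sqrt\kappa-1)\Pi(x-x^-)-x^*\big\|^2$$

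contracts by $1-1/\sqrt\kappa$. In this case $(x^+)^\perp=0$, and

$$\|\pi^+-\nabla F(x^*)\|/L\le\|y-x^*\|=O\big(\sqrt{\mathcal V/\mu}\big).$$

So for a small absolute $c>0$, the function

$$\Psi=\sqrt{\mathcal V/L}+\frac c\kappa\Big(\|x^\perp\|+\tfrac12\|(x^-)^\perp\|+\|\pi-\nabla F(x^*)\|/L\Big)$$

contracts by $1-1/(4\sqrt\kappa)$.

The function $\Psi$ is $O(1)$-Lipschitz in $(x,x^-,\pi/L)$, and the distance of this state from equilibrium is $O(\kappa\Psi)$. Restoring $P$ and $e$ therefore adds $O(\eta\kappa\Psi+\|e\|/L)$ to $\Psi^+$. Taking $\eta$ to be a small multiple of $\kappa^{-3/2}$ proves (7) with the stated time constant. ∎
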